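# A Task-Independent Safety Controller for Almost Global Gradient Navigation Among Smooth Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-initiative controller for Type-II zeroing control barrier functions blends a nominal input with a safety controller that is designed without reference to the task. We ask whether such a safety controller can also guarantee that the task is completed. We consider an input-constrained single integrator in dimension $n\ge2$, among finitely many known, disjoint, smooth obstacles with compact connected boundaries of any shape. For each obstacle we construct one safety controller and one blending weight, acting in an arbitrarily thin layer. They work simultaneously for all nominal inputs $-\nabla V$, where $V$ is radially unbounded, has no critical point in the obstacles, and obeys prescribed gradient and Hessian bounds. The closed loop is safe, and almost every solution approaches the critical set of $V$. The Hessian bound cannot be dropped, nor, in the plane, can the gradient structure. We apply the result to the look-ahead point of a unicycle.

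## I. Introduction

Zeroing control barrier functions (ZCBFs) let a designer add safety to a controller built for some other task [1]. Shaw Cortez, Tan and Dimarogonas [2] introduced Type-II ZCBFs, whose defining inequality is required only in a layer around the constraint boundary. Their mixed-initiative controller is a convex combination of the nominal input and a safety controller, with a weight that depends only on the barrier value. It respects convex input constraints, and constraints with disjoint layers can be treated separately. They prove safety and asymptotic stability of the safe set, and observe convergence to the goal in simulation.

However, enforcing safety can destroy convergence. Repulsive potentials create local minima [3], and barrier-based quadratic programs create stable undesired equilibria [4]. For some nonconvex obstacles the latter occur for every stabilizing nominal controller [5]. The mixed-initiative controller seems especially exposed, since its safety controller knows neither the goal nor the nominal input.

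The known remedies use more information, more structure, or restricted shapes. Navigation functions exist on general domains, but are built for a given goal [6]. A prescribed convex potential can be handled among sufficiently curved convex obstacles [7], and a quadratic one among ellipsoids [8]. Blended non-gradient fields [9] and circulation constraints [10] add motion along the boundary. Other methods rotate the nominal direction around star-shaped obstacles and trees of stars [11], or evaluate a navigation law in transformed coordinates [12]. Arbitrary planar shapes are handled by Bug algorithms [13], [14] and by hybrid feedback [15], which use the goal and a memory. To our knowledge, it has not been asked whether one fixed field, merely blended with the nominal input, can serve all goals around an arbitrary obstacle.

We show that it can, for a single integrator in every dimension $n\ge2$ and for known smooth obstacles. Our first contribution is a design that works for an infinite-dimensional class of gradient controllers, specified by bounds on the first two derivatives of the potential. Each obstacle is treated without knowledge of the others. Our second contribution shows that the class cannot be enlarged by removing the Hessian bound or, in the plane, the gradient structure.

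The construction borrows the Bug rule of following the boundary until a better point is found [13], [14]. The new element is that a static, task-independent field carries out this rule: the distance to the boundary serves as the memory, and the nominal input itself updates it. Exceptional sets are controlled by Rantzer's density argument [16].

*Notation:* Norms are Euclidean and smooth means $C^\infty$. "Null" and "almost every" refer to Lebesgue measure. For $c<d$, $\chi_{c,d}$ is a fixed smooth nonincreasing function equal to $1$ on $(-\infty,c]$ and $0$ on $[d,\infty)$.

## II. Background

### A. Type-II ZCBFs and the Mixed-Initiative Controller

Consider
$$\dot x=u,\qquad x\in\mathbb R^n,\quad n\ge2,\qquad u\in\mathscr U=\{\|u\|\le1\}.\tag{1}$$
For a smooth $h:\mathbb R^n\to\mathbb R$ and $a,b>0$, let
$$\mathscr C=\{h\ge0\},\qquad \mathscr A=\{-b\le h\le a\},\qquad \mathscr L=\{0\le h\le a\}.$$
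Following [2], $h$ is a *Type-II ZCBF* if at each point of $\mathscr A$ some $u\in\mathscr U$ satisfies
$$\nabla h\cdot u\ge-\alpha(h),\tag{2}$$
where $\alpha$ is continuous and of class $\mathcal K$ on $\mathbb R_{\ge0}$. A *safety controller* is a locally Lipschitz $u_s:\mathscr A\to\mathscr U$ satisfying (2). A *weight* is a locally Lipschitz function $\kappa$ equal to $0$ on $(-\infty,0]$, equal to $1$ on $[a,\infty)$, and strictly between these values on $(0,a)$. The mixed-initiative controller is
$$u^*=(1-\kappa(h))\,u_s+\kappa(h)\,u_{nom}.\tag{3}$$

Every constraint below is assumed to have the following property.

**Property 1.** The set $\mathscr A$ is nonempty, compact and connected, and $\nabla h\ne0$ on it.

The level sets of $h$ in $\mathscr A$ are then compact connected hypersurfaces. The obstacle $\{h<0\}$ may be unbounded, as for a workspace wall.

### B. Densities

We use the following form of the argument in [16].

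**Lemma 1.** Let $X$ be a $C^1$ vector field and $\mathscr K$ a compact set. Suppose $\operatorname{div}(\varrho X)>0$ on $\mathscr K$ for some positive $C^1$ function $\varrho$. Then the initial states whose solutions eventually stay in $\mathscr K$ form a null set.

*Proof.* Let $\varphi_t$ be the flow and $E$ the compact set of points whose forward solutions stay in $\mathscr K$. By Liouville's formula, $I(t)=\int_{\varphi_t(E)}\varrho$ satisfies $\dot I\ge cI$ for some $c>0$. Since $\varphi_t(E)\subset E$, also $I(t)\le I(0)$. Thus $E$ is null. So is $\bigcup_{j\in\mathbb N}\varphi_j^{-1}(E)$, because each $\varphi_j$ is a local diffeomorphism. ∎

## III. Task-Independent Safety Controllers

### A. Safety and Progress

Fix $m\in(0,1)$ and $L>0$.

**Definition 1.** A function $V\in C^2(\mathbb R^n)$ is *admissible* for $h$ if:

- $V$ is radially unbounded and $\|\nabla V\|\le1$;
- $V$ has no critical point in $\{h\le a\}$;
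- $\|\nabla V\|\ge m$ and $\|\nabla^2V\|\le L$ on $\mathscr A$.

We write $v=u_{nom}=-\nabla V$. No convexity is assumed.

**Example 1.** The potential $V=\sqrt{1+\|x-g\|^2}$ gives a saturated go-to-goal law. It is admissible, with $m=d/\sqrt{1+d^2}$ and $L=1$, for every goal $g$ at distance at least $d>0$ from $\{h\le a\}$.

On $\{h>0\}$, the closed loop (1), (3) is $\dot x=\kappa(h)(v+R)$ with $R=(1-\kappa)u_s/\kappa$. Up to a change of time, we must therefore choose one additive field $R$ for
$$\dot x=X(x):=-\nabla V(x)+R(x).\tag{4}$$

**Theorem 1.** Let $h$ have Property 1. There are $\eta>0$ and a smooth field $R$ on $\mathscr C$, vanishing on $\{h\ge a/2\}$, such that the following hold for every admissible $V$.

(i) $\nabla h\cdot R>\|\nabla h\|$ on $\{0\le h\le a/4\}$.

(ii) The initial states whose solutions of (4) stay in $\mathscr L$ for all $t\ge0$ form a null set.

(iii) Suppose a solution of (4) stays in $\mathscr L$ on $[t_0,t_1]$, has $h=a$ at both ends, and meets $\{h\le a/2\}$. Then $V(x(t_1))\le V(x(t_0))-\eta$.

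The proof occupies Sections III-B and III-C. We first fix $\eta$. Put
$$\Gamma=\{h=a/2\},\qquad \nu=\nabla h/\|\nabla h\|,\qquad \sigma=m/16,\qquad V_*=\min_{\{h\le a/2\}}V.$$
The minimum exists by radial unboundedness. It is attained on $\Gamma$, since $V$ has no critical point in $\{h<a/2\}$.

**Lemma 2.** There is $\eta>0$ such that, for every admissible $V$:

(a) if $q\in\Gamma$ and $V(q)\le V_*+\eta$, then $v(q)\cdot\nu(q)\ge m/2$;

(b) a solution of $\dot x=v$ leaving a point of $\Gamma$ with $v\cdot\nu\ge\sigma$ stays in $\{a/2<h<a\}$ until $V$ has dropped by $3\eta$;

(c) $V$ drops by at least $3\eta$ along any solution of $\dot x=v$ passing from $\{h=a\}$ to $\Gamma$.

*Proof.* (a) Suppose $v\cdot\nu<m/2$ at $q$, and let $e=v-\frac{3m}{4}\nu$ there. Then $\|e\|\le2$, $e\cdot\nu<-m/4$ and $e\cdot v\ge m^2/2$. Taylor's formula gives $t_*>0$, independent of $q$ and $V$, with
$$h(q+t_*e)\le a/2,\qquad V(q+t_*e)\le V(q)-t_*m^2/4.$$
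Any $\eta<t_*m^2/4$ therefore works.

(b) Initially $\dot h\ge\sigma\min_\Gamma\|\nabla h\|$, and $\dot h,\ddot h$ are bounded on $\mathscr A$ independently of $V$. The solution thus stays in the stated set for a uniform positive time, during which $\dot V\le-m^2$.

(c) The drop is at least $m\operatorname{dist}(\Gamma,\{h=a\})$. ∎

### B. Construction

The field captures solutions just inside $\Gamma$ and carries them along a closed route. The route crosses small dents whose walls face the direction of travel. There the nominal input changes the depth of the solution in proportion to the increment of $V$ along the route. The depth thus records how far $V$ exceeds the lowest value met so far. Gates release a solution when this excess is nearly zero and the nominal input points outward.

We choose a small $\delta>0$, then the objects in Steps 1–4, and finally a small $\varepsilon>0$. Constants in $O(\delta^j)$ depend only on $h,a,m,L$ and the curve $\gamma_0$ below. Constants in $O(1)$ and $O(\varepsilon^j)$ may depend on everything chosen before $\varepsilon$. None depends on $V$. We take $\varepsilon$ so small that the finitely many $O(\varepsilon)$ errors below are at most $\delta^2$.

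**1) Route.** Fix a smooth embedded closed curve $\gamma_0\subset\Gamma$ passing within $\eta/8$ of every point of $\Gamma$. For $n=2$, take $\gamma_0=\Gamma$. For $n\ge3$, such a curve exists because any finite subset of the connected manifold $\Gamma$ lies on an embedded circle.

Divide $\gamma_0$ into $K$ arcs of equal length $\delta$ by points $q_k$, indexed modulo $K$. Put
$$\ell_k=\|q_{k+1}-q_k\|,\qquad \tau_k=(q_{k+1}-q_k)/\ell_k,\qquad \mu=\delta^{3/2},\qquad Y=\operatorname{diam}\Gamma+2.$$
Then $K\mu=O(\delta^{1/2})$. Since $V$ is $1$-Lipschitz,
$$\min_kV(q_k)\le V_*+\eta/4,\qquad \max_kV(q_k)\le V_*+Y-2.\tag{5}$$

**2) Dents.** Around the midpoint of each arc take a ball of radius less than $\delta/2$ that meets no other arc. Choose the balls disjoint and contained in $\{a/4<h<a\}$. Inside ball $k$, press $\Gamma$ into $\{h\le a/2\}$ to form a spherical cavity behind a narrow neck. Attach the neck away from the point $p_k$ of the sphere where the normal into the cavity equals $\tau_k$.

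This deformation is realized by a diffeomorphism $\Psi$ supported in the balls, which maps $\{h\le a/2\}$ into itself and each midpoint to $p_k$. Put
$$\tilde h=h\circ\Psi^{-1},\qquad \Sigma=\Psi(\Gamma),\qquad \gamma=\Psi(\gamma_0).$$
From now on $\nu$ is the unit normal of $\Sigma$ in the direction of increasing $\tilde h$. It agrees with the earlier normal outside the balls, and $\nu(p_k)=\tau_k$.

**3) Coordinates.** Since $\Sigma$ is orientable, $\gamma$ has a closed tubular neighborhood in $\Sigma$, the *tube*, with coordinates
$$s\in\mathbb R/10K\mathbb Z,\qquad w\in\mathbb R^{n-2},\quad\|w\|\le4.$$
For $n=2$ the tube is all of $\Sigma$ and $w=0$. Statements about $w\neq0$ or about points outside the tube are then void.

*Cell* $k$ is the part of the tube where $\bar s:=s-10k\in[0,10]$. It contains the following sets.

| Set | $\bar s$ | $\lVert w\rVert$ |
|---|---|---|
| sensor | $[1,2]$ | $\le4$ |
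| gate | $[3,9]$ | $\le4$ |
| box | $[4,8]$ | $\le2$ |
| lift | $(4,6)$ | $<2$ |
| core | $[4.5,5.5]$ | $\le1$ |

By reparametrizing $\gamma$ and thinning the tube, we arrange that:

- cell $k$ lies within $3\delta$ of $q_k$;
- $\|\nu-\tau_k\|\le\delta$ on its sensor;
- its gate lies outside the balls and within $\delta^2$ of $q_{k+1}$.

Choose a smooth $\omega(s)>0$ whose integral in cell $k$ is $\ell_k$ over $\bar s\in[1,2]$, is $\mu$ over $\bar s\in[4.5,5]$, and is at most $\delta^2$ over the rest of the cell.

Choose smooth functions $\lambda,\zeta,\zeta_1:\Sigma\to[0,1]$ as follows:

- $\lambda=1$ on the cores, with support in the lifts;
- $\zeta=1$ for $\|w\|\le2$, with support in $\{\|w\|<3\}$;
- $\zeta_1=1$ for $\|w\|\le3$, with support in $\{\|w\|<4\}$.

**4) Tangential fields.** Let $Z$ be a smooth field on $\Sigma$, supported in the gates, with
$$Z=\Lambda_1\big((7-\bar s)\,\partial_s-w\cdot\partial_w\big)\qquad\text{for }\bar s\in[4,8.5],\ \|w\|\le2.$$
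Take $\Lambda_1$ so large that, on this set, any velocity within distance $2$ of $Z$ satisfies
$$\dot s\ge1\ \text{ if }\bar s\le6,\qquad \dot s<0\ \text{ if }\bar s=8,\qquad \tfrac{d}{dt}\|w\|\le-1\ \text{ if }\|w\|\ge1.\tag{6}$$
The field that carries solutions along the route is
$$T=\zeta\,\omega^{-1}\partial_s-\Lambda_2\,\zeta_1\,w\cdot\partial_w,\qquad \Lambda_2=\max\{20,\max\omega^{-1}\}.$$

For $n=2$ put $W=0$. For $n\ge3$, let $W$ be a smooth field on $\Sigma$ such that:

- $W=0$ for $\|w\|\le2$;
- $W$ is a nonnegative multiple of $-w\cdot\partial_w$ for $2\le\|w\|\le3$;
- $W$ strictly decreases $\|w\|$ for $3\le\|w\|\le4$;
- $\operatorname{div}_\Sigma W=\Lambda_3:=1+6\max|\chi'_{Y+1,Y+2}|$ on $\Sigma'=\Sigma\setminus\{\|w\|<4\}$.

To obtain $W$, solve $\Delta_\Sigma f=\Lambda_3$ on $\Sigma'$ with zero boundary values. Every component of $\Sigma'$ has nonempty boundary, so there is a smooth solution. By the maximum principle and Hopf's lemma, $\nabla f$ points strictly into the tube along $\partial\Sigma'$. Extend $\nabla f$ slightly, interpolate it with $-w\cdot\partial_w$ just inside $\|w\|=4$, and cut off in $2\le\|w\|\le3$.

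**5) The field $R$.** Near $\Sigma$ write $x=p+r\nu(p)$ with $p\in\Sigma$. We use two rescaled normal coordinates, the *height* $y$ and the *depth* $z$:
$$y=r/\varepsilon^2,\qquad z=-r/\varepsilon=-\varepsilon y.$$
Choose smooth profiles $\beta_j:\mathbb R\to[-4,2]$, independent of $\varepsilon$, such that:

- $\beta_1$ is nondecreasing, $\beta_1=0$ for $y\ge0$, $\beta_1=y$ on $[-3,-\sigma]$, and $\beta_1=-4$ for $y\le-4$;
- $\beta_2\le0$, $\beta_2=\beta_1$ for $y\ge-3$, and $\beta_2=0$ for $y\le-4$;
- $\beta_3\ge-5\sigma$, $\beta_3=\beta_1$ for $y\ge-4\sigma$, and $\beta_3=2$ for $y\le-4$.

On the *shell* $0\le z\le Y+3$, in the product coordinates $(p,r)$, set $R=B\,\partial_r+S$, where
$$\begin{aligned}
B_0&=(1-\zeta)\beta_1(y)+(\zeta-\lambda)\beta_2(y)+\lambda\beta_3(y),\\
B&=\chi_{Y+1,Y+2}(z)\,B_0+2\big(1-\chi_{Y+1,Y+2}(z)\big),\\
S&=\chi_{Y+2,Y+3}(z)\Big[\chi_{-2\sigma,-\sigma}(y)\,Z+\varepsilon^{-1}\chi_{-3,-2}(y)\,T+\varepsilon^{-1}\big(1-\chi_{Y,Y+1}(z)\big)W\Big].
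\end{aligned}$$
Set $R=0$ on $\{\tilde h\ge a/2\}$. Below the shell set $R=R_0$. Here $R_0$ is a smooth field on $\{0\le\tilde h\le a/2\}$, independent of $\varepsilon$, which equals $2\partial_r$ near $\Sigma$ and satisfies $\nabla\tilde h\cdot R_0>\|\nabla\tilde h\|$. It is obtained by interpolating $2\partial_r$ with $2\nabla\tilde h/\|\nabla\tilde h\|$.

The field $R$ is smooth, is independent of $V$, vanishes on $\{h\ge a/2\}$, and satisfies Theorem 1(i).

### C. Proof of Theorem 1

Fix an admissible $V$. In the shell, with $v_\nu=v(x)\cdot\nu(p)$, system (4) satisfies
$$\dot r=v_\nu+B,\qquad \|\dot p-S\|\le2,\qquad \operatorname{div}X=\partial_rB+\operatorname{div}_\Sigma S+O(1).\tag{7}$$
For the last formula, the Euclidean volume element is $J(p,r)\,dp\,dr$ with $J$ smooth and $J(p,0)=1$. The derivative of $\log J$ along $S$ is therefore $O(|r|\,\|S\|)=O(1)$.

Below the shell $\tilde h$ increases at a uniform rate, and $\dot r\ge1$ for $Y+2\le z\le Y+3$. Every solution thus leaves these two regions for good. We henceforth consider only points with $z\le Y+2$ or $\tilde h\ge a/2$, and count the latter as having $y\ge0$.

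Define the compact sets
$$\begin{aligned}\mathscr K_1&=\{x\in\mathscr L:y\ge-2\}\setminus\{p\text{ in a lift},\ y<-4\sigma\},\\ \mathscr K_2&=\{p\in\Sigma',\ Y+1\le z\le Y+2\},\end{aligned}$$
with $\mathscr K_2=\emptyset$ if $n=2$. Call a solution *exceptional* if it eventually stays in one of them.

**Lemma 3.** The initial states of exceptional solutions form a null set.

*Proof.* On $\mathscr K_2$, (7) and the choice of $\Lambda_3$ give $\operatorname{div}X\ge\varepsilon^{-1}-O(1)>0$.

On $\mathscr K_1$ we have $R=\beta_1(y)\partial_r+\chi_{-2\sigma,-\sigma}(y)Z$. For $\varrho=e^{-\theta V}$,
$$\varrho^{-1}\operatorname{div}(\varrho X)=\operatorname{div}X+\theta\,v\cdot X.$$
Where $y\ge-\sigma$, we have $\|R\|\le\sigma$, so $v\cdot X\ge m^2/2$. Since $\beta_1'\ge0$, also $\operatorname{div}X\ge-C$ there, with $C>0$ independent of $\varepsilon$ and $V$. Fix $\theta>2C/m^2$. Where $-2\le y\le-\sigma$, we have $X=O(1)$ and $\operatorname{div}X=\varepsilon^{-2}+O(1)$. The displayed expression is therefore positive on $\mathscr K_1$. Apply Lemma 1 to both sets. ∎

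Let $c_k=v(q_{k+1})\cdot\nu(q_{k+1})$. In the shell over gate $k$ we have $|v_\nu-c_k|\le\sigma/2$. Choose $y_k\in\{-2\sigma,-4\sigma\}$ with $|c_k+y_k|\ge\sigma$. This choice depends on $V$ but is used only in the analysis. Define the *capture set*
$$\mathscr M=\{y\le-2\}\cup\bigcup_k\{p\in\text{box }k,\ y\le y_k\}.$$
The *lid* of box $k$ is its face $y=y_k$. A solution is *released* when it reaches a lid with $c_k+y_k\ge\sigma$.

**Lemma 4.**

(a) A solution can leave $\mathscr M$ only by release. After a release, $V$ drops by at least $2\eta$ before the solution meets $\mathscr M$ again or reaches $\{h=a\}$.

(b) Along any solution arc in $\mathscr L$ whose interior avoids $\mathscr M$, $V$ increases by at most $\eta/2$.

*Proof.* (a) On $y=-2$ outside the boxes, $\dot r\le-1$. On the sides of a box with $-2\le y\le y_k$, we have $S=Z$, so (6) shows that the flow enters. On a lid, $\dot r=v_\nu+y_k$ has the sign of $c_k+y_k$. This proves the first claim.

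After a release, $\dot r=v_\nu+\beta_1(y)\ge\sigma/2$ while the solution is over the gate. It reaches $r=0$ in time $O(\varepsilon^2)$, having moved by $O(\varepsilon^2)$. It is then still in the gate, hence on $\Gamma$, and $v_\nu\ge2\sigma$. Lemma 2(b) applies.

(b) For $y\ge-2$, let $E=V+\Phi$, where $\Phi=-\int_0^r\beta_1(r'/\varepsilon^2)\,dr'$ in the shell and $\Phi=0$ above it. Then $\Phi=O(\varepsilon^2)$. Outside the $K$ sets $\{p\in\text{gate }k,\ -2\le y\le0\}$ we have $X=-\nabla E$.

On each of these sets, $E$ takes values in an interval of length $3\delta^2$. Along the arc, $E$ cannot increase while its value lies outside these $K$ intervals. Its net increase is therefore at most $3K\delta^2=O(\delta)$. ∎

Call a point *deep* if $y\le-3$, equivalently $z\ge3\varepsilon$. Define the *track* $\mathscr T\subset\mathscr M$ by
$$\mathscr T=\{\|w\|\le2,\ y\le\bar y(s)\},\qquad
\bar y=\begin{cases}y_k,&\bar s\in[4,8],\\-2-2(\bar s-8),&\bar s\in(8,8.5],\\-3,&\text{otherwise.}\end{cases}$$
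Along solutions in $\mathscr T$ we lift $s$ to $\mathbb R$ and the cell index to $\mathbb Z$.

**Lemma 5.**

(a) Every nonexceptional solution in $\mathscr M$ reaches $\mathscr T$. If a solution starting at $x_0\in\mathscr M$ reaches $\mathscr T$, it first does so either within $O(\delta)$ of $x_0$ or with $z\ge Y-1/4$.

(b) A solution leaves $\mathscr T$ only by release. While it is in $\mathscr T$, $s$ is increasing on the set of times at which it is deep, and $\frac{d}{dt}\|w\|\le-1$ whenever $\|w\|\ge1$.

(c) A nonexceptional solution that stays in $\mathscr T$ traverses infinitely many cells.

*Proof.* (a) On $\mathscr M\setminus\mathscr T$ we have $\lambda=0$, so $\dot r\le-1$ for $-3\le y\le-2$. Within time $\varepsilon^2$, and after moving by $O(\varepsilon)$, the solution is deep or in $\mathscr T$. It then stays deep until it reaches $\mathscr T$. For $n=2$ this finishes the proof.

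Outside $\{\|w\|<3\}$, a deep solution has $\dot z\ge2/\varepsilon$ as long as $z\le Y+1$. It therefore spends time $O(\varepsilon)$ there with $z\le Y$. During that time it moves by $O(\varepsilon)$, apart from radial motion in the tube, which does not change $s$. Thus, if it reaches $\{\|w\|\le3\}$, it does so either within $O(\delta)$ of $x_0$ or with $z\ge Y$.

If it never reaches $\{\|w\|\le3\}$, it eventually stays in $Y+1\le z\le Y+2$. At these depths $W$ carries all of $3\le\|w\|\le4$ inward. The solution must then stay in $\mathscr K_2$, so it is exceptional.

Finally, a deep solution crosses $2\le\|w\|\le3$ in time at most $\varepsilon/\Lambda_2$. Meanwhile $z$ changes by at most $5/\Lambda_2\le1/4$ and $s$ by at most $2$. This proves (a).

(b) The flow enters $\mathscr T$ through its upper face $y=-3$. It enters through the slanted face, where $\dot y\le-\varepsilon^{-2}$ and $\dot s=O(\varepsilon^{-1})$. By (6), it enters through the faces $\bar s=4$ and $\bar s=8$; on the latter $y\ge-2$, so the term $T$ is absent.

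At deep points of $\mathscr T$, the term $T/\varepsilon$ dominates the tangential motion. At its other points $\bar s\in[4,8.5]$, and $T$ only reinforces the first and third inequalities in (6). This gives the estimate for $\|w\|$, which also covers the face $\|w\|=2$. It further gives $\dot s\ge1$ at deep points and for $\bar s\in[4,6]$.

Within a cell, a solution therefore advances monotonically up to $\bar s=6$, unless released, and cannot recross that section. Beyond it $\lambda=0$, so $y=-3$ is crossed only downward. The solution spends one time interval, possibly empty, at points that are not deep. Once deep, it advances monotonically to the end of the cell. This proves (b).

(c) If the time interval just described is infinite, the solution has $y>-2$ throughout it, because $\dot r\le-1$ for $-3\le y\le-2$. Since also $\bar s\ge6$, it stays in $\mathscr K_1$ and is exceptional. ∎

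At deep points of $\mathscr T$, (7) gives
$$\frac{dz}{ds}=-\omega(s)\,(v_\nu+B)+O(\varepsilon).\tag{8}$$
Let $D_k=V(q_{k+1})-V(q_k)$. On the sensor of cell $k$, the Hessian bound and $\|\nu-\tau_k\|\le\delta$ give
$$-v_\nu=D_k/\ell_k+O(\delta).\tag{9}$$
By (8) and Lemma 5(b), $z$ varies by $O(\delta)$ during a passage through one cell. In particular, for a solution in $\mathscr T$,
$$z\ge Y-\tfrac14\text{ at some time in a cell}\ \Longrightarrow\ z\ge Y-1\text{ throughout that passage}.\tag{10}$$
No release occurs in such a passage. Write $z_k$ for the depth at $s=10k$.

**Lemma 6.** Suppose a solution is in $\mathscr T$ at $s=10k$.

(a) From the end of the sensor until it leaves the cell or is released,
$$z\ge\min\{z_k+D_k-4\mu,\ Y-1\}.$$

(b) Suppose also that $\|w\|\le1$ and that it reaches $s=10(k+1)$ without release. Then either $z_{k+1}\le z_k+D_k-\mu/2$, or both $z_{k+1}\le\mu$ and $V(q_{k+1})>V_*+\eta$.

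*Proof.* (a) By (10) we may assume $z<Y$ throughout. Then $B\le0$ on the sensor and $B\le2$ elsewhere. The quantity $\max\{z,3\varepsilon\}$ changes only at deep times, on which $s$ is increasing, and the solution is deep on the whole sensor. Integrating (8) and using (9) gives
$$z\ge z_k+D_k-3\mu-O(\delta^2).$$
The claim follows because $\delta^2=o(\mu)$.

(b) Wherever $z>4\varepsilon$ in $\mathscr T$, we have $B\ge0$, with $B=2$ over the core. Up to $O(\varepsilon)$, at such points $dz/ds$ is at most:

- $\omega\,(D_k/\ell_k+C\delta)$ on the sensor, with $C$ the constant in (9);
- $-\omega$ for $\bar s\in[4.5,5]$;
- $\omega$ elsewhere.

The first bound has constant sign along the sensor. Hence, at $\bar s=4.5$,
$$z\le\max\{z_k+D_k,0\}+O(\delta^2).$$
If $z>4\varepsilon$ throughout $\bar s\in[4.5,5]$, then
$$0\le z_{k+1}\le\max\{z_k+D_k,0\}-\mu+O(\delta^2).$$
This forces $z_k+D_k>0$ and gives the first alternative.

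Otherwise $z\le4\varepsilon$ at some moment with $\bar s\in[4.5,5]$. The same bounds then give $z_{k+1}=O(\delta^2)\le\mu$. Suppose $V(q_{k+1})\le V_*+\eta$. Lemma 2(a) gives $c_k\ge8\sigma$, so $\dot r\ge7\sigma-5\sigma$ over the core. Starting from $y\ge-4$, the solution reaches the lid in time $O(\varepsilon^2)$. Meanwhile $s$ advances by $O(\varepsilon)$ and $\|w\|\le1$, so it does remain over the core. It is released, a contradiction. ∎

**Lemma 7.**

(a) Every nonexceptional solution in $\mathscr M$ is eventually released.

(b) If a solution starts at $x_0\in\mathscr M$ and is first released at $x_1$, then $V(x_1)\le V(x_0)+\eta/2$.

*Proof.* Put $P_k=V(q_k)-z_k$.

(a) Suppose there is no release. By Lemma 5, the solution traverses infinitely many cells, eventually with $\|w\|\le1$. Lemma 6(b) then gives
$$P_{k+1}\ge\min\{P_k+\mu/2,\ V_*+\eta-\mu\}.$$
Thus $P_k\ge V_*+\eta-\mu$ for all large $k$. By (5), however, $P_k\le V(q_k)\le V_*+\eta/4$ at least once in every $K$ consecutive indices. This is a contradiction.

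(b) Let the solution reach $\mathscr T$ in cell $j$ and be released in cell $k\ge j$. If $k=j$, Lemma 5(a) and (10) give $\|x_1-x_0\|=O(\delta)$, which suffices.

Let $k>j$. Lemma 6(a) and (5) give
$$P_{i+1}\le\max\{P_i+4\mu,\ V_*\},\qquad j<i<k.\tag{11}$$
At the release $z=O(\varepsilon)$, so Lemma 6(a) also gives $V(q_{k+1})\le P_k+5\mu$.

We claim that some index $i$ with $\max\{j,k-K\}<i\le k$ has $P_i\le V(x_0)+\eta/4$. Note that $V_*\le V(x_0)$. If $k-j\ge K$, the claim follows from (5). Otherwise take $i=j+1$ and use the two cases of Lemma 5(a). In the first, $P_i\le V(q_i)\le V(x_0)+O(\delta)$. In the second, (10) gives $z_i\ge Y-1$, so $P_i\le V_*$.

Iterating (11) fewer than $K$ times now yields
$$V(x_1)\le V(x_0)+\eta/4+(4K+5)\mu+O(\delta).$$
Since $K\mu=O(\delta^{1/2})$, the result follows. ∎

*Completion of the proof.* Call a *round* the concatenation of an arc avoiding $\mathscr M$, a stay in $\mathscr M$ ending in release, and the descent of Lemma 4(a). By Lemmas 4 and 7, each round in $\mathscr L$ changes $V$ by at most
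$$\eta/2+\eta/2-2\eta=-\eta.$$

(ii) Since $V$ is bounded on $\mathscr L$, a solution staying there is released only finitely often. It therefore eventually avoids $\mathscr M$ or stays in $\mathscr M$. In the first case it stays in $\mathscr K_1$. In the second it is exceptional by Lemma 7(a). Lemma 3 applies to both.

(iii) By Lemma 2(c), $V$ drops by at least $3\eta$ before the solution first meets $\{h\le a/2\}$. The remainder consists of finitely many rounds and a last arc avoiding $\mathscr M$. The total change is at most $-3\eta+\eta/2$. ∎

### D. Multiple Type-II ZCBFs

Consider $h_1,\dots,h_N$ with Property 1, and suppose the sets $\{h_i\le a_i\}$ are pairwise disjoint. As in [2], let $u^*$ be given by (3) on each $\mathscr A^i$ and by $u_{nom}$ elsewhere. Put
$$\mathscr C=\bigcap_i\{h_i\ge0\},\qquad \mathscr D=\bigcap_i\{h_i\ge-b_i\}.$$
Every connected closed domain with compact smooth boundary is such a set $\mathscr C$, with layers as thin as desired. Indeed, each boundary component separates $\mathbb R^n$, and $h_i$ can be taken to be its signed distance near it.

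**Theorem 2.** For system (1) and these constraints, fix $m\in(0,1)$ and $L>0$. There are smooth safety controllers $u_{s_i}$ and smooth weights $\kappa_i$, the $i$th pair depending only on $(h_i,a_i,b_i,m,L)$, with the following properties. For every $V$ admissible for all $h_i$, and $u_{nom}=-\nabla V$:

(i) $u^*$ is $C^1$ on $\mathscr D$ and takes values in $\mathscr U$. The set $\mathscr C$ is forward invariant and is reached in finite time from $\mathscr D$.

(ii) For almost every $x(0)\in\mathscr D$, the solution leaves $\bigcup_i\mathscr A^i$ for good in finite time and approaches the critical set of $V$.

(iii) If almost every solution of $\dot x=-\nabla V$ converges to a point $g$, then so does almost every closed-loop solution in $\mathscr D$. In particular, if $g$ is the only critical point of $V$, it is almost globally asymptotically stable in $\mathscr D$.

*Proof.* Drop the index $i$ and take $R$ from Theorem 1. Choose a smooth weight so small on $[0,a/2]$ that $\kappa\|R\|/(1-\kappa)\le1/2$. Define
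$$u_s=\frac{\kappa(h)}{1-\kappa(h)}\,R+\frac12\,\chi_{a/8,a/4}(h)\,\frac{\nabla h}{\|\nabla h\|},$$
with the first term set to zero for $h\le0$ and $h\ge a/2$. This field is smooth and takes values in $\mathscr U$. Since $\nabla h\cdot u_s\ge0$ for $h\le a/4$, (2) holds with $\alpha(h)=C\max\{h,0\}$ for large $C$.

(i) Regularity follows from (3), and $u^*\in\mathscr U$ by convexity. Theorem 1(i) and $\|v\|\le1$ give $\dot h_i>0$ on the compact set $\{-b_i\le h_i\le a_i/4\}$. Solutions have bounded speed and so exist for all $t\ge0$. Each reaches $\mathscr D'=\bigcap_i\{h_i\ge a_i/4\}$ in finite time and stays there, and none leaves $\mathscr C$.

(ii) On $\mathscr D'$ the closed-loop field is $v+\sum_iR_i$ multiplied by a function bounded between two positive constants. The two fields have the same oriented orbits. By Theorem 1(ii), and by taking preimages under integer-time flow maps, almost every solution has only bounded stays in each $\mathscr L^i$.

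Consider such a solution after a time at which it is outside all layers. Each stay that meets $\{h_i\le a_i/2\}$ lowers $V$ by at least $\min_i\eta_i$, by Theorem 1(iii). At all other times the motion follows $v$, so $V$ does not increase. Since $V$ is bounded below, there are finitely many such stays.

The solution therefore ends on a nominal orbit. By radial unboundedness and LaSalle's principle, it approaches a compact set of critical points. That set has positive distance from the layers, which proves (ii).

(iii) Let $E$ be the null set of states whose nominal solutions do not converge to $g$. A solution as in (ii) that fails to converge to $g$ lies in $E$ at some integer time. Such initial states form a null set. A unique critical point is the strict global minimizer of $V$. It is locally asymptotically stable because $u^*=u_{nom}$ near it. ∎

**Remark 1.** The null set depends on $V$, while the safety controllers and weights do not. Definition 1 is invariant under rigid motions. An obstacle can therefore be relocated together with its controller, and other obstacles can be added, provided the sets $\{h_i\le a_i\}$ remain disjoint.

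**Remark 2.** Theorem 2 is an existence result. The construction uses the shape of each obstacle, very fine spatial scales, and a small weight. We claim no bound on travel time and no tolerance to a prescribed level of measurement noise.

### E. Limits of Task Independence

The next result applies to every task-independent design. Call a globally asymptotically stabilizing nominal controller *trapped* if, under (3), the initial states in $\mathscr C$ that fail to converge to its equilibrium have positive measure.

**Proposition 1.** Let $N=1$ with $\{h\le a\}$ compact. Fix any safety controller and any weight.

(i) There is a smooth $V$ with a single critical point, satisfying all of Definition 1 except possibly the Hessian bound, such that $-\nabla V$ is trapped.

(ii) If $n=2$, there is a trapped, smooth, globally asymptotically stabilizing $v:\mathbb R^2\to\mathscr U$, with equilibrium in $\{h>a\}$, such that $\|v\|\ge m$ and $\|Dv\|\le L$ on $\mathscr A$.

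*Proof.* For $m\le\|c\|\le1$, put $g=-tc$ with $t$ large. Let $V_c$ be a slight radial mollification of
$$\max\Big\{c\cdot(x-g),\ \tfrac{\|c\|}{2}\sqrt{1+\|x-g\|^2}\Big\}.$$
This function is convex, and it is radial and strictly convex near $g$. Thus $g$ is its only critical point. For large $t$, $\nabla V_c=c$ on any prescribed ball, and $V_c$ is admissible.

(i) Let $R=(1-\kappa)u_s/\kappa$ on $\{h>0\}$, with $R=0$ for $h\ge a$.

Suppose first that $\|R\|\le m$ everywhere. Then $u_s=0$ on $\partial\mathscr C$, so all boundary points are equilibria. Take $x_0\in\partial\mathscr C$ and $c=\nabla h(x_0)/\|\nabla h(x_0)\|$. Near $x_0$, the field $-c+R$ is bounded and decreases $h$ at a uniform rate. All closed-loop solutions starting close enough to $x_0$ therefore stay near it, and $-\nabla V_c$ is trapped.

Otherwise, continuity gives $x_0$ with $m<\|R(x_0)\|<1$. Put $c=R(x_0)$. Take a smooth compactly supported $\psi$ equal to $\epsilon\|x\|^2/2$ near $0$ for some $\epsilon>0$, with $\|\nabla\psi\|<\min\{\|c\|-m,1-\|c\|\}$. For large $\Lambda$, the function
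$$V=V_c+\Lambda^{-1}\psi\big(\Lambda(x-x_0)\big)$$
has a single critical point and satisfies the gradient bounds. If $\epsilon\Lambda$ exceeds a local Lipschitz constant of $R$, then $(x-x_0)\cdot(-\nabla V+R)<0$ for $x\ne x_0$ near $x_0$. Hence $x_0$ attracts an open set.

(ii) Fix $\rho\in(m,1)$ and $d$ with $\{h\le a\}\subset(-d,d)^2$. If $-\nabla V_{-\rho e_1}$ is trapped, we are done. Otherwise, when the nominal input is $\rho e_1$ on this square, almost every solution entering its left side reaches its right side. Choose one whose entry height $y_0$ is the height of some point $o\in\{h<-b\}$. After a reflection, its exit height satisfies $y_1\ge y_0$.

Take a diffeomorphism of the plane that maps $[-d,3d]\times[-d,d]$ onto an annular sector, with angle determined by $x_1$ and radius an increasing function of $x_2$. Pull back the rotation field and rescale it. This gives a smooth field $v_0$, equal to $\rho e_1$ on the rectangle and with $\sup\|v_0\|<1$. It has one zero $g$, and all its other orbits are closed curves around $g$.

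Let $o'=(2d,y_0)$, and let $\psi\ge0$ be a radial bump of small height and support, with $\psi(0)>0$. Put
$$v_1=v_0+\big(\psi(x-o')-\psi(x-o)\big)e_2.$$
By symmetry, the second deflection exactly undoes the first. Thus $v_1$ has a smooth proper first integral $H\ge0$ whose only critical point is $g$. For small $\epsilon>0$, the field
$$v=v_1-\epsilon\,\nabla H/(1+\|\nabla H\|^2)$$
globally asymptotically stabilizes $g$ and satisfies the required bounds.

The closed loop does not see the downward deflection, which lies inside the obstacle. For $\epsilon=0$, its solution from $(-d,y_0)$ leaves the square at height $y_1\ge y_0$, passes the upward deflection, and circles $g$. It returns to $(-d,y_2)$ with $y_2>y_0$. This transversal return persists for small $\epsilon$. The orbit arc and the vertical segment joining its ends form a Jordan curve around $g$, and the flow crosses the segment outward. No solution in the exterior converges to $g$. ∎

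## IV. Application to Unicycle Dynamics

Consider the unicycle with the input set used in [2]:
$$\dot x_1=u_p\cos x_3,\quad \dot x_2=u_p\sin x_3,\quad \dot x_3=u_d,\qquad |u_p|\le\bar u_p,\quad |u_d|\le\bar u_d.$$
For $d>0$, the standard look-ahead point $\xi=(x_1,x_2)+d(\cos x_3,\sin x_3)$ satisfies
$$\dot\xi=G(x_3)u,\qquad G=\begin{bmatrix}\cos x_3&-d\sin x_3\\ \sin x_3&d\cos x_3\end{bmatrix}.$$
We impose the constraints and the goal on $\xi$. Let $c=\min\{\bar u_p,d\bar u_d\}>0$.

**Proposition 2.** Let the planar constraints $h_i$ be as in Section III-D, and take $u_{s_i},\kappa_i$ from Theorem 2. Blend the safety controllers $cG^{-1}u_{s_i}(\xi)$ with the nominal input $-cG^{-1}\nabla V(\xi)$, using the weights $\kappa_i(h_i(\xi))$. For every $V$ admissible for all $h_i$:

(i) the input constraints hold on $\{\xi\in\mathscr D\}$, and $\{\xi\in\mathscr C\}$ is forward invariant;

(ii) if $g$ is the only critical point of $V$, then $\xi(t)\to g$ from almost every initial pose with $\xi(0)\in\mathscr D$.

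*Proof.* The blended input is $cG^{-1}u^*(\xi)$. Since $\|u^*\|\le1$, it satisfies $|u_p|\le c$ and $|u_d|\le c/d$. Moreover $\dot\xi=c\,u^*(\xi)$, so Theorem 2 applies. The map $x\mapsto(\xi,x_3)$ is a diffeomorphism, so the exceptional poses form a null set by Fubini's theorem. ∎

With the potentials of Example 1, one design thus serves every goal that keeps a prescribed distance from the obstacles and their layers. The obstacles may be U-shaped or spiral.

## V. Conclusion

For a single integrator among known, disjoint, smooth obstacles with compact connected boundaries, the mixed-initiative controller can be made safe and almost globally convergent without knowing the task. One safety controller and one weight per obstacle suffice for all admissible gradient controllers with prescribed bounds, in every dimension $n\ge2$. No task-independent design covers potentials of unbounded curvature or, in the plane, all stabilizing nominal fields with the same bounds. Designs with quantitative travel-time and noise guarantees remain open.
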